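\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\n}{\nabla}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title{The price of the minimal norm solution: sharp limits on fast rates for all first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine how fast the values of a smooth convex function can decrease along a first-order method whose iterates converge to the minimum norm minimizer. Under growth of order $r\ge2$, no such method, even an adaptive or randomized one, has the rate $o(k^{-2r/(r-1)})$ on every problem. No speed of convergence is required of the iterates. The bound is attained, for all $r$ at once, by an inertial proximal-gradient algorithm with one Tikhonov term. Under quadratic growth, selecting the minimum norm minimizer therefore reduces a linear rate to exactly $k^{-4}$. For methods with prescribed coefficients the obstruction is present on every problem whose solution is not the origin, and a gradient rate $\mathcal{O}(\rho_k)$ is possible on some such problem if and only if $\sum k\rho_k=+\infty$. If the coefficients are non-negative, strong convergence to an arbitrary minimizer already forces this obstruction on some finite system of linear inequalities.

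\section{Introduction}

Throughout, $\HH$ is a separable, infinite-dimensional real Hilbert space. We are concerned with the problem
\begin{equation}\label{P}\tag{P}
\inf_{x\in\HH}F(x),\qquad F=f+g,
\end{equation}
in which $f$ is proper, convex and lower semi-continuous, and $g$ is convex with $L$-Lipschitz gradient. The set $S=\argmin F$ is supposed nonempty, and $x^*=\pr_S(0)$ is its element of minimal norm. Given a sequence with $t_0=1$ and
\begin{equation}\label{T}\tag{T}
t_{k-1}<t_k<\tfrac12\Big(1+\sqrt{1+4t_{k-1}^2}\Big),\qquad k\ge1,
\end{equation}
put $\alpha_k=(t_{k-1}^2-t_k^2+t_k)/t_{k-1}^2\in(0,1)$. L\'aszl\'o \cite{L} introduced the algorithm
\begin{equation}\label{A}\tag{TIREPROG}
\left\{\begin{array}{l}
y_k=x_k+\frac{(t_k-1)(t_{k-1}-1)}{t_{k-1}^2}(x_k-x_{k-1})-\frac{\alpha_k}{t_k}x_k\\[1ex]
x_{k+1}=\prox_{sf}(y_k-s\n g(y_k)-s\epsilon_ky_k),
\end{array}\right.
\end{equation}
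a variant of FISTA \cite{BT} with two Tikhonov terms. For each $p<2$ he found parameters giving both $x_k\to x^*$ and $F(x_k)-\min F=\mathcal{O}(k^{-p})$. We ask what the best such combination is when every first-order method is allowed to compete.

\subsection{Motivation and related works}

The starting point of \cite{L} is the view of Attouch, Cabot, Chbani and Riahi \cite{ACCR} that fast values and convergence to $x^*$ are to some extent incompatible. In \cite{ACCR,ACR} the two properties were obtained under mutually exclusive conditions on the Tikhonov parameter. Later results \cite{AL,L} brought them closer together. Recently Shehu \cite{Sh} and Li, He and Xiao \cite{LHX} proved strong convergence to $x^*$ with the rate $o(k^{-2})$. On the class of all convex problems, then, the selection of $x^*$ does not change the optimal exponent.

This leaves open the problems on which one expects much more than $k^{-2}$. Under growth of order $r$, restarted accelerated methods have the rate $\mathcal{O}(k^{-2r/(r-2)})$ if $r>2$, and a linear rate if $r=2$ \cite{NN,RA}. Rates for Tikhonov schemes under growth conditions are given in \cite{BCCH,MST}, and they are sublinear even for $r=2$. That Tikhonov regularization saturates is a classical fact \cite{EHN}, but it is a statement about one particular device. We show that the loss is caused by the requirement of reaching $x^*$, whatever device is used, and we compute it exactly.

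Known lower bounds concern different questions. Zhang, Chen, Xu and Zhang \cite{ZCXZ} show that, without growth, zero-respecting methods have no uniform rate for the optimal value of a simple bilevel problem. Asymptotic lower bounds are studied in \cite{HJ}, last-iterate bounds for gradient norms in \cite{VG}, and the complexity of methods with prescribed coefficients in \cite{AS}. In our results, a lower bound on the values follows from a purely qualitative hypothesis on the limit.

A second question raised by \cite{L} is whether the Tikhonov terms are really needed for strong convergence. Several unregularized algorithms are known to converge only weakly: the proximal point method \cite{Gu}, alternating projections \cite{Hu}, and FISTA and Nesterov's method, for which Bauschke and Tung \cite{BTu} rule out strong convergence with any non-negative momentum sequence. We treat all methods with prescribed non-negative coefficients and arbitrary memory. A method of this kind that always converges strongly must, on some problem, project an anchor lying outside $S$, as Tikhonov regularization and Halpern's iteration \cite{Ha} do.

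\subsection{On the growth condition and a model result}

For $r\ge2$, we say that $F$ has growth of order $r$ if, for some $\mu>0$,
\begin{equation}\label{G}\tag{G$_r$}
F(x)-\min F\ge\mu\min\{1,\dist(x,S)\}^r\quad\mbox{for all }x\in\HH.
\end{equation}
For lower bounds it suffices to take $f=0$ and $L=1$. Let $\FF$ be the class of convex functions $g:\HH\to\R$ that have a $1$-Lipschitz gradient and a minimizer, and let $\FF_r$ consist of those satisfying \eqref{G}. A \emph{first-order method} generates
$$y_k=\mathcal{A}_k\big(\omega,(y_i,g(y_i),\n g(y_i))_{1\le i<k}\big),\qquad k\ge1,$$
where $\omega$ is a random seed and the $\mathcal{A}_k$ are arbitrary jointly measurable maps. Line searches, restarts and adaptive regularization are all allowed.

\begin{theorem}\label{model}
Let $r\ge2$.
\begin{enumerate}
\item[(i)] If the iterates of a first-order method converge weakly to $x^*$ almost surely for every $g\in\FF_r$, then there is $g\in\FF_r$ for which, almost surely,
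$$\limsup_{k\to+\infty}k^{\frac{2r}{r-1}}\big(g(y_k)-\min g\big)>0.$$
\item[(ii)] Algorithm \eqref{A} with $f=0$, $s=1$, $t_k=1+k/5$ and $\epsilon_k=0$ converges strongly to $x^*$ for every $g\in\FF$, and $g(y_k)-\min g=\mathcal{O}\big(k^{-\frac{2r}{r-1}}\big)$ for every $g\in\FF_r$.
\end{enumerate}
\end{theorem}

The resulting picture is as follows. The last two entries of the bottom row are established here.
\begin{center}
\begin{tabular}{l|ccc}
 & no growth & $r>2$ & $r=2$\\ \hline
no selection required & $k^{-2}$ & $k^{-2r/(r-2)}$ & linear\\
convergence to $x^*$ & $k^{-2}$ & $k^{-2r/(r-1)}$ & $k^{-4}$
\end{tabular}
\end{center}

\begin{remark}
Theorem \ref{model} concerns the whole sequence of points at which $g$ is evaluated. It does not restrict the best value found, since any method can be interlaced with a restarted one. The top row of the table also holds along the whole sequence. Indeed, for $s=L=1$, the quantity $g(x_k)+\frac12\|x_k-x_{k-1}\|^2$ does not increase between two restarts of FISTA. By \eqref{double} below, $g(y_k)-\min g$ is thus at most twice the gap at the last restart.
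\end{remark}

\subsection{The outline of the paper}

Section \ref{s2} proves the lower bound and Section \ref{s3} shows that it is attained. Section \ref{s4} contains the two stronger conclusions available for methods with prescribed coefficients. We close with some open questions. The auxiliary lemmas are in the Appendix.

\section{A lower bound for all first-order methods}\label{s2}

We prove Theorem \ref{model}(i) under a weaker hypothesis. For bounded iterates it also covers ergodic convergence, as in \cite{ACCR}, and convergence of a subsequence, as in \cite{AL}.

\begin{theorem}\label{main}
Let $r\ge2$. Consider a first-order method such that, for every $g\in\FF_r$, almost surely $(y_k)$ is bounded and $x^*$ belongs to the closed convex hull of $\{y_k:k\ge1\}$. Then there is $g\in\FF_r$ such that, almost surely,
$$\limsup_{k\to+\infty}k^{\frac{2r}{r-1}}\big(g(y_k)-\min g\big)>0.$$
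\end{theorem}

Here is the idea. After $N$ evaluations the method must still travel a distance of order $N^{-1/(r-1)}$ in directions that it has not seen. Steps of length $o(k^{-r/(r-1)})$ are too short for this. A quadratic barrier at a random position then turns a long step into a large value. To hide the directions we use Nemirovski's maximum function \cite{NY}, smoothed as in \cite{GN} and randomly rotated as in \cite{WS}.

We first define the functions. Put $\gamma=\frac2{r-1}\in(0,2]$, so that $2+\gamma=r\gamma=\frac{2r}{r-1}$. For $n\ge1$ let
$$N_n=2^n,\qquad m_n=2N_n,\qquad \delta_n=m_n^{-\gamma/2},\qquad b_n=\frac{\delta_n}{\sqrt{m_n}},\qquad \beta_n=24\sum_{i\ge n}\delta_i^2.$$
Write $\HH=\R e\oplus\bigoplus_{n\ge1}\HH_n$, with $\|e\|=1$ and finite dimensions $D_n=\dim\HH_n>m_n$ to be chosen later. The parameters of the construction are orthonormal systems $u^n_1,\dots,u^n_{m_n}$ in $\HH_n$ and levels $M_n\in[\delta_n/8,+\infty]$. Set
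$$v^n(x)=\frac1{b_n}\big(\<u^n_j,x\>\big)_{j\le m_n},\qquad \ell_n(x)=\Big(\sum_{j>N_n}\<u^n_j,x\>_+^2\Big)^{1/2},$$
and, for $v\in\R^{m_n}$,
\begin{equation}\label{phi}
\varphi_n(v)=\max\Big\{\sum_{j=1}^{m_n}q_j\Big(2-\frac j{m_n}-v_j\Big)-\frac{\|q\|^2}{4m_n}\ :\ q\ge0,\ \sum_jq_j\le1\Big\}\ge0.
\end{equation}
All the scales are coupled through the single coordinate $\<e,x\>$, by means of
$$\nu_n(x)=1-\<e,x\>+8\sum_{i=1}^n\delta_i^2\varphi_i(v^i(x)),\qquad \Phi(x)=\sum_{n\ge1}\chi_n(\nu_n(x)).$$
Here $\chi_n$ is the convex $C^1$ function that vanishes on $(-\infty,\beta_{n+1}]$ and satisfies $\chi_n'(z)=\min\{z,\beta_n\}^{r-1}-\beta_{n+1}^{r-1}$ for $z\ge\beta_{n+1}$. The barriers are contained in
\begin{equation}\label{W}
W(x)=(1-\<e,x\>)_+^2+\sum_{n,j}\big(-b_n-\<u^n_j,x\>\big)_+^2+\sum_n(\ell_n(x)-M_n)_+^2.
\end{equation}
By Lemma \ref{smooth}, $\n\Phi$ has a Lipschitz constant $L_0$ depending only on $r$. We define
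\begin{equation}\label{hard}
g=\frac1{L_0+1}\Big(\Phi+\frac12W\Big).
\end{equation}
Lemma \ref{growth} shows that $g\in\FF_r$ and $\min g=0$ for every choice of the parameters.

\begin{proof}[Proof of Theorem \ref{main}]
Choose each system $(u^n_j)_j$ uniformly at random, and each $M_n$ uniformly in $[\delta_n/8,\delta_n/4]$. All these choices are independent of each other and of $\omega$. Let $(y_k)$ be the iterates on the resulting function \eqref{hard}. The value and the gradient of $g$ are Borel functions of the point and the parameters. Hence the iterates are random variables, and by Fubini's theorem they are almost surely bounded.

{\bf I. The hidden directions.} We claim that, almost surely, for all large $n$,
\begin{equation}\label{hidden}
\ell_n(y_k)<\delta_n/8\quad\mbox{for all }k\le N_n.
\end{equation}
Fix $n$. For $k\le N_n$, define $g^{n,k}$ by making two changes in \eqref{hard}: we impose $q_j=0$ for $j>k$ in $\varphi_n$, and we delete from \eqref{W} every term that involves some $u^n_j$ with $j>k$. Then $g^{n,k}$ does not depend on these vectors. Suppose that
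\begin{equation}\label{small}
|v^n_j(x)|\le\frac1{8m_n}\quad\mbox{for all }j\ge k.
\end{equation}
Then $\ell_n(x)<\delta_n/8$, and the deleted terms vanish near $x$. By Lemma \ref{chain}, $g$ and $g^{n,k}$ have the same value and gradient at $x$.

Run the method with the same seed, but answer its $k$-th query using $g^{n,k}$. Call the resulting points $\tilde y_1,\dots,\tilde y_{N_n}$. The point $\tilde y_k$ is determined by $u^n_1,\dots,u^n_{k-1}$ and by variables independent of the $n$-th system. Given these, each $u^n_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $D_n-m_n$. With $\zeta_n=b_n/(8nm_n)$, Chebyshev's inequality yields
$$\mathbb{P}\big(|\<u^n_j,\tilde y_k\>|>\zeta_n\|\tilde y_k\|\mbox{ for some }k\le N_n,\ j\ge k\big)\le\frac{m_n^2}{\zeta_n^2(D_n-m_n)}.$$
We fix $D_n$ so that the right-hand side is at most $2^{-n}$. By the Borel--Cantelli lemma, almost surely, for all large $n$ this event does not occur and $\sup_k\|y_k\|\le n$. For such $n$, if the two runs agree up to $y_k=\tilde y_k$, then this point satisfies \eqref{small}, so both runs receive the same $k$-th answer. Induction on $k$ proves \eqref{hidden}.

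{\bf II. Every barrier is crossed.} Let $g^{(n)}\in\FF_r$ be the function \eqref{hard} with $M_n$ replaced by $+\infty$. Let $(y^{(n)}_k)$ be the iterates on $g^{(n)}$, again with the same seed. They are independent of $M_n$. By Lemma \ref{location}, $\ell_n>\delta_n/4$ at the minimum norm minimizer of $g^{(n)}$. Since $\ell_n$ is convex and continuous, the hypothesis implies that
$$\tau_n=\min\{k:\ell_n(y_k^{(n)})>M_n\}$$
is almost surely finite. The functions $g$ and $g^{(n)}$ have the same value and gradient wherever $\ell_n\le M_n$. Therefore $y_k=y_k^{(n)}$ for all $k\le\tau_n$, and
\begin{equation}\label{over}
g(y_{\tau_n})\ge\frac{\big(\ell_n(y^{(n)}_{\tau_n})-M_n\big)^2}{2(L_0+1)}.
\end{equation}
Moreover, \eqref{hidden} gives $\tau_n>N_n$ for all large $n$.

{\bf III. The size of the overshoot.} For $\theta>0$, let $B_n$ be the event that
$$0<\ell_n(y^{(n)}_k)-M_n<\theta k^{-1-\gamma/2}\quad\mbox{for some }k>N_n.$$
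The level $M_n$ has density $8/\delta_n$ and is independent of $(y_k^{(n)})$. Hence
$$\mathbb{P}(B_n)\le\frac{8\theta}{\delta_n}\sum_{k>N_n}k^{-1-\gamma/2}\le\frac{16\,\theta N_n^{-\gamma/2}}{\gamma\delta_n}\le\frac{32\theta}\gamma.$$
By Fatou's lemma, with probability at least $1-32\theta/\gamma$, the event $B_n$ fails for infinitely many $n$. In that case \eqref{over} gives
$$\limsup_{k\to+\infty}k^{2+\gamma}g(y_k)\ge\frac{\theta^2}{2(L_0+1)}.$$
Letting $\theta\to0$, we see that this upper limit is positive with probability one. By Fubini's theorem, almost every choice of the parameters gives a function with the required property.
\end{proof}

\begin{remark}
The distribution of $g$ does not depend on the method. All the functions used have minimum $0$, and they share a constant $\mu$ and a bound on $\|x^*\|$. The theorem thus remains true for methods that know these data and are only required to work on such functions.
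\end{remark}

\section{Strong convergence and the optimal rates}\label{s3}

We now show that \eqref{A} attains the lower bound. We take $\epsilon_k=0$; in particular, the second Tikhonov term is not needed for strong convergence, although the experiments in \cite{L} suggested otherwise. Part (i) below is a counterpart of the results of \cite{Sh,LHX} for this algorithm. As in \cite{LHX} and in the usual analysis of Halpern's iteration, we compare the iterates directly with $x^*$. The sequences $\eta_k$ and $\pi_k$ are taken from \cite{L}.

\begin{theorem}\label{upper}
Apply \eqref{A} to \eqref{P}, with $0<s\le1/L$, $\epsilon_k=0$ and arbitrary $x_0,x_1\in\HH$.
\begin{enumerate}
\item[(i)] Assume that $t_k\to+\infty$, that $(\alpha_k/t_{k-1})$ is non-increasing and that $\sum\alpha_k=+\infty$. Then $(x_k)$ and $(y_k)$ converge strongly to $x^*$, and $F(x_k)-\min F=o(t_k^{-2})$.
\item[(ii)] These assumptions hold for $t_k=1+k/5$. With this choice, if $F$ satisfies \eqref{G}, then
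$$F(x_k)-\min F=\mathcal{O}\big(k^{-\frac{2r}{r-1}}\big),\qquad\|y_k-x_k\|^2=\mathcal{O}\big(k^{-\frac{2r}{r-1}}\big).$$
If in addition $f=0$, the same rate holds for $g(y_k)-\min g$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\min F=0$. The letter $C$ denotes constants independent of $k$ and $n$.

{\bf I. Lyapunov analysis.} Put $\eta_k=x_k+(t_{k-1}-1)(x_k-x_{k-1})$. Since $(1-\alpha_k)t_{k-1}^2=t_k(t_k-1)$, we have
\begin{equation}\label{comb}
y_k=\Big(1-\frac1{t_k}\Big)x_k+\frac{1-\alpha_k}{t_k}\eta_k,\qquad x_{k+1}=\Big(1-\frac1{t_k}\Big)x_k+\frac1{t_k}\eta_{k+1}.
\end{equation}
By \cite[Lemma 2.3]{BT}, $2s(F(x_{k+1})-F(x))\le\|y_k-x\|^2-\|x_{k+1}-x\|^2$ for all $x$. Take $x=(1-1/t_k)x_k+x^*/t_k$, multiply by $t_k^2$ and use the convexity of $F$. For the energy $E_k=2st_{k-1}^2F(x_k)+\|\eta_k-x^*\|^2$, $k\ge2$, we get
\begin{equation}\label{E1}
E_{k+1}\le2s(1-\alpha_k)t_{k-1}^2F(x_k)+\|(1-\alpha_k)(\eta_k-x^*)-\alpha_kx^*\|^2.
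\end{equation}
In particular $E_{k+1}\le(1-\alpha_k)E_k+\alpha_k\|x^*\|^2$. So $(E_k)$ and $(\eta_k)$ are bounded, $(x_k)$ is bounded by \eqref{comb}, and $F(x_k)\to0$. All weak cluster points of $(x_k)$ lie in $S$. Consequently $\sigma_k=\<x^*,x^*-x_k\>$ satisfies $\limsup\sigma_k\le0$.

Expanding the square in \eqref{E1} gives
$$E_{k+1}\le(1-\alpha_k)E_k+2\alpha_k(1-\alpha_k)\big(t_{k-1}\sigma_k-(t_{k-1}-1)\sigma_{k-1}\big)+\alpha_k^2\|x^*\|^2.$$
We multiply by $\pi_k=\prod_{i=1}^k(1-\alpha_i)^{-1}$ and sum over $2\le k\le n$. This yields
\begin{equation}\label{E2}
\pi_nE_{n+1}\le C+2\pi_{n-1}\alpha_nt_{n-1}\sigma_n+2\sum_{k=2}^{n-1}d_k\sigma_k+\|x^*\|^2\sum_{k=2}^n\pi_k\alpha_k^2,
\end{equation}
where
$$d_k=\pi_{k-1}\alpha_kt_{k-1}-\pi_k\alpha_{k+1}(t_k-1)=\pi_{k-1}t_{k-1}^2\Big(\frac{\alpha_k}{t_{k-1}}-\frac{\alpha_{k+1}}{t_k}\Big)\ge0.$$

{\bf II. Strong convergence.} We have $\pi_k\alpha_k=\pi_k-\pi_{k-1}$, $\pi_n\to+\infty$ and $\alpha_k<1/t_{k-1}\to0$. Thus the last sum in \eqref{E2} is $o(\pi_n)$. The coefficients of $\sigma_2,\dots,\sigma_n$ are non-negative, and their sum is $C+2\sum_{k=2}^n\pi_{k-1}\alpha_k\le C+2\pi_n$. As $\limsup\sigma_k\le0$, it follows that $E_n\to0$. Hence $F(x_k)=o(t_k^{-2})$ and $\eta_k\to x^*$. Since $t_k\le k+1$, the series $\sum1/t_k$ diverges, and \eqref{comb} gives $x_k\to x^*$ and $y_k\to x^*$.

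{\bf III. Rates.} For $t_k=1+k/5$ we have $\alpha_k=\frac3{5t_{k-1}}+\frac4{25t_{k-1}^2}$, so \eqref{T} and the assumptions of (i) hold. Further, $\alpha_k=3/k+\mathcal{O}(k^{-2})$, so $\pi_k$ has exact order $k^3$ and $d_k=\mathcal{O}(k^2)$.

Let $\gamma=\frac2{r-1}$ and $A_n=\max_{2\le k\le n}k^\gamma E_k$. The projection property of $x^*$, condition \eqref{G} and the boundedness of $(x_k)$ give, for $2\le k\le n$,
$$\sigma_k\le\|x^*\|\dist(x_k,S)\le C(k^{-2}E_k)^{1/r}\le CA_n^{1/r}k^{-\gamma}.$$
We insert this in \eqref{E2} and use $\gamma\le2$, obtaining $(n+1)^\gamma E_{n+1}\le C(1+A_n^{1/r})$. Since $r>1$, the sequence $(A_n)$ is bounded. Thus $F(x_k)=\mathcal{O}(k^{-2-\gamma})$ and $\|\eta_k-x^*\|=\mathcal{O}(k^{-\gamma/2})$. By \eqref{comb},
$$\|x_{k+1}-x^*\|\le\frac k{k+5}\|x_k-x^*\|+Ck^{-1-\gamma/2},$$
whence $\|x_k-x^*\|=\mathcal{O}(k^{-\gamma/2})$. Finally, $y_k-x_k=(\eta_k-x_k-\alpha_k\eta_k)/t_k$ has norm $\mathcal{O}(k^{-1-\gamma/2})$. The estimate for $g(y_k)$ follows from \eqref{double}.
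\end{proof}

\section{Methods with prescribed coefficients}\label{s4}

When $f=0$ and $x_1=x_0$, any inertial or Tikhonov algorithm whose parameters are fixed in advance takes the form
\begin{equation}\label{Lin}\tag{L}
y_k=c_kx_0-\sum_{i=1}^{k-1}h_{k,i}\n g(y_i),\qquad k\ge1,
\end{equation}
with real numbers $c_k$, $h_{k,i}$ that do not depend on $g$. We put $h_{k,i}=0$ for $i\ge k$. Such a method commutes with linear isometries, and it acts componentwise on a sum of functions of separate variables. A convergence hypothesis made on $\HH$ therefore holds in every separable Hilbert space.

\subsection{Minimum norm selection slows down every problem}

\begin{theorem}\label{every}
Call the method \eqref{Lin} \emph{selecting} if $(y_k)$ converges weakly to $x^*$ for all $g\in\FF$ and $x_0\in\HH$.
\begin{enumerate}
\item[(i)] A selecting method satisfies, for every $g\in\FF$ with $x^*\ne0$ and every $x_0$,
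$$\sum_{k\ge1}k\,\sup_{i\ge k}\<-\n g(y_i),x^*\>_+=+\infty.$$
\item[(ii)] Let $(\rho_k)$ be positive and non-increasing. There exist a selecting method and a problem with $x^*\neq0$ on which $\|\n g(y_k)\|=\mathcal{O}(\rho_k)$ if and only if $\sum k\rho_k=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf I. A slow companion problem.} Let $\min g=0$ and $\rho_k=\sup_{i\ge k}\<-\n g(y_i),x^*\>_+$. Suppose that $\sum k\rho_k<+\infty$; by condensation, $\sum_j4^j\rho_{2^j}<+\infty$. Inequality \eqref{interp} for the points $x^*$ and $y_k$ gives
\begin{equation}\label{mask1}
g(y_k)+\<\n g(y_k),0-y_k\>+\tfrac12\|\n g(y_k)\|^2\le\<-\n g(y_k),x^*\>\le\rho_k.
\end{equation}
On the Hilbert sum of the spaces $\R^m$, $m=1,2,4,\dots$, let $\psi$ be the sum of the quadratics $\psi_{m,a_m}$ of \eqref{psi}, with $a_m^2=32m\rho_{\lceil m/2\rceil}$. Since $\sum_mma_m^2<+\infty$, it has a unique minimizer $w^*$, and $\psi(w^*)=0$.

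Let $(w_k)$ be the iterates of \eqref{Lin} on $\psi$, started at the origin. Given $k$, take the block with $m/2<k\le m$. The last coordinate of $w_k$ in this block is zero, so $\psi(w_k)\ge a_m^2/(16m)\ge2\rho_k$. We also have $\<\n\psi(w),w^*-w\>=-2\psi(w)$ and $\|\n\psi\|^2\le\psi$. Therefore
\begin{equation}\label{mask2}
\psi(w_k)+\<\n\psi(w_k),w^*-w_k\>+\tfrac12\|\n\psi(w_k)\|^2\le-\tfrac12\psi(w_k)\le-\rho_k.
\end{equation}

{\bf II. An unseen minimizer.} On $G(y,w)=g(y)+\psi(w)$ the method generates $z_k=(y_k,w_k)$, which converges weakly to $(x^*,w^*)$. Put $\hat z=(0,w^*)$. Adding \eqref{mask1} and \eqref{mask2}, we get
$$0\ge G(z_k)+\<\n G(z_k),\hat z-z_k\>+\tfrac12\|\n G(z_k)\|^2.$$
Also $G(z_k)\ge\frac12\|\n G(z_k)\|^2$. Hence the triples $(z_k,G(z_k),\n G(z_k))$, together with $(\hat z,0,0)$, satisfy \eqref{interp}. By Lemma \ref{ext} they are the data of some $\tilde G\in\FF$. On $\tilde G$ the method generates the same sequence, so $(x^*,w^*)$ is the minimum norm minimizer of $\tilde G$. But $\hat z$ is a minimizer of smaller norm. This contradiction proves (i), and with it the necessity in (ii).

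{\bf III. Sufficiency.} Let $\sum k\rho_k=+\infty$. By condensation, the series still diverges if we replace $\rho_k$ by $\min\{\rho_k,1/(2k^2)\}$, and we do so. Put $t_0=1$, and let $t_k$ be the larger root of
$$t_k^2-t_k=t_{k-1}^2(1-\rho_kt_{k-1}).$$
If $1\le t_{k-1}\le k$, the right-hand side lies in $[t_{k-1}^2-t_{k-1}/2,\,t_{k-1}^2)$. By induction, \eqref{T} holds and $\frac14\le t_k-t_{k-1}\le1$. Since $\alpha_k=\rho_kt_{k-1}$, Theorem \ref{upper}(i) shows that \eqref{A} with $s=1$ and $\epsilon_k=0$ is selecting. For $g=\frac12\|\cdot-e\|^2$ with $\|e\|=1$, we have $x_k=e$ for $k\ge2$. Thus $\|\n g(y_k)\|=\alpha_k/t_k\le\rho_k$ for $k\ge3$.
\end{proof}

\begin{remark}
On the Tikhonov path one has $-\n g(x)=\epsilon x$. The number $\<-\n g(y_k),x^*\>/\|x^*\|^2$ can therefore be read as an effective Tikhonov parameter. Part (i) says that its decreasing envelope never lies in the fast vanishing regime $\sum k\epsilon_k<+\infty$ of \cite{ACCR,ACR}. By \eqref{double}, a selecting method has the rate $g(y_k)-\min g=\mathcal{O}(k^{-4}\ln^{-3}k)$ on no problem with $x^*\ne0$, not even on a quadratic of one variable.
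\end{remark}

\subsection{Strong convergence forces an anchor}

We now drop the requirement that the limit be $x^*$. Fix a unit vector $e$. Let $\PP\subset\FF$ be the class of functions
$$g(x)=\frac12\sum_{j=1}^J\big(-\<a_j,x+e\>\big)_+^2,\qquad J\ge0,\quad\sum_j\|a_j\|^2<1,$$
for which some $v\in\HH$ satisfies $\<a_j,v\>>0$ for all $j$. These are least squares residuals of strictly feasible systems of linear inequalities. They have quadratic growth by Hoffman's bound, so gradient descent converges linearly on them. We write $K(g)=\{z:\<a_j,z\>\ge0\mbox{ for all }j\}$, so that $S=K(g)-e$.

\begin{theorem}\label{strong}
Let $x_0=0$ and $h_{k,i}\ge0$. Assume that, for every $g\in\FF$, the sequence \eqref{Lin} converges strongly to a minimizer. Then there is a subsequence of indices $k$ along which $h_{k,i}$ has a finite limit $h_i$ for each $i$, and there is $g\in\PP$ such that:
\begin{enumerate}
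\item[(i)] the anchor $u=-\sum_ih_i\n g(y_i)$ is well defined, $u\notin S$, and $y_k\to\pr_S(u)$;
\item[(ii)] $\sum_kk\sup_{i\ge k}\|\n g(y_i)\|=+\infty$.
\end{enumerate}
Moreover, there is no constant $B$ with $h_{k,i}\le Bh_i$ for all $k$ and $i$.
\end{theorem}

\begin{proof}
By Lemma \ref{weights}, $\sum_{i\le n}h_{k,i}\le C_0n^2$ for all $k$ and $n$. A diagonal argument gives the limits $h_i\ge0$.

{\bf I. The limit is the projection of the anchor.} Let $g\in\PP$ and $\bar y=\lim y_k$. With $\xi_i^j=(-\<a_j,y_i+e\>)_+$ we have
$$-\n g(y_i)=\sum_j\xi_i^ja_j,\qquad y_k=\sum_j\Gamma_k^ja_j,\qquad\mbox{where }\Gamma_k^j=\sum_ih_{k,i}\xi_i^j\ge0.$$
Since $\<y_k,v\>$ is bounded, so are the $\Gamma_k^j$. Let $\Gamma_k^j\to\Gamma^j$ along a further subsequence. By Fatou's lemma, $\Delta_j=\Gamma^j-\sum_ih_i\xi_i^j\ge0$. Hence the series defining $u$ converges absolutely, and $\bar y-u=\sum_j\Delta_ja_j$. If $\<a_j,\bar y+e\>>0$, then $\xi_i^j=0$ for large $i$, so $\Delta_j=0$. These are the optimality conditions for $\bar y=\pr_S(u)$.

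To prove (i), suppose to the contrary that $\bar y=u$ for every $g\in\PP$. Put $p(g)=e+\bar y\in K(g)$. We shall turn this point through small angles while losing little of its norm. This is the mechanism of Hundal's example \cite{Hu}.

{\bf II. One small rotation.} Let $g\in\PP$, $p=p(g)$ and $0<\theta\le\frac18$. Let $w\in K(g)$ be a unit vector, and assume that $\|p\|\ge\frac12$ and $0\le\<p,w\>\le\frac18$. Set
$$z=p+\theta w,\qquad\sigma=\<z,w\>\in(0,\tfrac14],\qquad a=w-\frac{\sigma}{\|z\|^2}z.$$
Then $\|z\|\ge\frac12$, $\<a,z\>=0$ and $\<a,w\>\ge\frac34$. Let $g_\lambda$ be obtained from $g$ by appending the vector $\lambda a$ to the $a_j$. For small $\lambda>0$ we have $g_\lambda\in\PP$, as one sees by adding a large multiple of $w$ to $v$. Also $z,w\in K(g_\lambda)$.

Write $p_\lambda=p(g_\lambda)$, and let $y_i^\lambda$ be the iterates on $g_\lambda$. Since $\<-\n g_\lambda(x),z\>\ge0$ for all $x$, we have for every $N$
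$$\<p_\lambda,z\>\ge\Big\<e-\sum_{i\le N}h_i\n g_\lambda(y_i^\lambda),z\Big\>.$$
Each $y_i^\lambda$ tends to $y_i$ as $\lambda\to0$. Letting first $\lambda\to0$ and then $N\to+\infty$, we obtain
$$\liminf_{\lambda\to0}\<p_\lambda,z\>\ge\<p,z\>=\|z\|^2-\theta\sigma.$$
The distance from $p$ to the line $\R z$ is at most $\theta$. Therefore
$$\liminf_{\lambda\to0}\|p_\lambda\|\ge\frac{\<p,z\>}{\|z\|}\ge\sqrt{\|p\|^2-\theta^2}\ge\|p\|-2\theta^2.$$
From $\<a,p_\lambda\>\ge0$ we also get $\liminf\<p_\lambda,w\>\ge\sigma-\theta\sigma^2/\|z\|^2\ge\<p,w\>+\frac34\theta$. So, for all small $\lambda$,
\begin{equation}\label{rot}
\|p_\lambda\|\ge\|p\|-3\theta^2,\qquad\<p_\lambda,w\>\ge\<p,w\>+\theta/2.
\end{equation}

{\bf III. Infinitely many rotations.} Let $e,w_1,w_2,\dots$ be orthonormal. Start with $g=0$ and $p=e$, and proceed in rounds. At the beginning of round $n$, the point $p$ and all the $a_j$ lie in the span of $e,w_1,\dots,w_{n-1}$. Thus $w_n\in K(g)$ and $\<p,w_n\>=0$. Repeat step II with $w=w_n$ and $\theta=2^{-n-2}$ until $\<p,w_n\>>\frac18$. By \eqref{rot} this takes at most $\frac1{4\theta}+1$ steps and lowers $\|p\|$ by less than $2\theta$. The condition $\|p\|\ge\frac12$ is therefore maintained throughout.

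At the end of round $n$, choose $k_n>k_{n-1}$ with $\<y_{k_n},w_n\>>\frac18$. At each later step, take $\lambda$ small enough to preserve the finitely many strict inequalities of this kind obtained so far.

The resulting vectors satisfy $\sum_{j\ge1}\|a_j\|^2\le1$. They define a function $g_\infty\in\FF$, which is minimized at $-e$. The gradients of the partial sums converge to $\n g_\infty$ uniformly on bounded sets, so each iterate converges to the corresponding iterate on $g_\infty$. The latter satisfy $\<y_{k_n},w_n\>\ge\frac18$ for all $n$. This is impossible for a strongly convergent sequence, because $(w_n)$ tends weakly to $0$. Thus (i) holds for some $g\in\PP$.

{\bf IV. The rate.} For this $g$ we have $\bar y\ne u$. Hence the tails $\sum_{i\ge N}h_{k,i}\|\n g(y_i)\|$ do not tend to $0$ uniformly in $k$. They would do so if $h_{k,i}\le Bh_i$, by step I. They would also do so if (ii) failed, since for $\rho_k=\sup_{i\ge k}\|\n g(y_i)\|$ we have
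$$\sum_{i\ge2^l}h_{k,i}\|\n g(y_i)\|\le C_0\sum_{j\ge l}4^{j+1}\rho_{2^j}.$$
This proves the remaining assertions.
\end{proof}

\begin{remark}
By the last assertion, every method whose coefficients are non-negative and non-decreasing in $k$ fails to converge strongly to a minimizer of some $g\in\FF$. This covers gradient descent, the heavy ball method, Nesterov's method and their multi-step versions, with arbitrary non-negative stepsizes and momenta. The case of Nesterov's method is due to \cite{BTu}.

The exponent in (ii) is sharp. For the algorithm of Theorem \ref{model}(ii) one has $\eta_{k+1}=(1-\alpha_k)\eta_k-t_k\n g(y_k)$, so its coefficients are non-negative by \eqref{comb}. It satisfies $\|\n g(y_k)\|=\mathcal{O}(k^{-2})$ for every $g\in\PP$.
\end{remark}

\section{Conclusions, perspectives}

Fast values and convergence to the minimal norm solution are compatible up to the rate $k^{-2r/(r-1)}$, and incompatible beyond it. For every finite $r$ this is slower than what is possible without selection. The limit applies to all first-order methods, and \eqref{A} reaches it with a single choice of parameters.

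Two questions remain. Theorem \ref{main} uses infinitely many dimensions, and we do not know the best rate of adaptive methods in a fixed finite dimension. We also do not know whether Theorem \ref{strong}(ii) holds for coefficients of arbitrary sign.

\appendix

\section{Facts on smooth convex functions}

If $g\ge0$ has an $L$-Lipschitz gradient, the descent lemma gives
\begin{equation}\label{double}
\|\n g(x)\|^2\le2Lg(x),\qquad g(y)\le2g(x)+L\|y-x\|^2.
\end{equation}
A continuous convex function $g$ has an $L$-Lipschitz gradient if and only if $\frac L2\|\cdot\|^2-g$ is convex \cite[Theorem 18.15]{BC}. This can be checked along lines. We also use the following extension theorem \cite{AM,ALM}; for finite families see \cite{THG}.

\begin{lemma}\label{ext}
Let $(z_i,g_i,p_i)_{i\in I}$ be any family in $\HH\times\R\times\HH$. There is a convex function $g$ with $1$-Lipschitz gradient such that $g(z_i)=g_i$ and $\n g(z_i)=p_i$ for all $i$ if and only if
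\begin{equation}\label{interp}
g_j\ge g_i+\<p_i,z_j-z_i\>+\tfrac12\|p_i-p_j\|^2\quad\mbox{for all }i,j\in I.
\end{equation}
\end{lemma}

\section{Four lemmas on the hard functions}

We use the notation of Section \ref{s2}. With $\kappa=24/(1-2^{-\gamma})$ we have $\beta_n=\kappa m_n^{-\gamma}$. Consequently
\begin{equation}\label{beta}
\beta_{n+1}\ge\beta_n/4,\qquad\sum_{i\ge n}\sup\chi_i'=\beta_n^{r-1}=\kappa^{r-1}m_n^{-2},\qquad\beta_n^{r-2}=\kappa^{r-2}m_n^{\gamma-2}.
\end{equation}

\begin{lemma}\label{chain}
Let $q(v)$ be the maximizer in \eqref{phi}. The function $\varphi_n$ is convex, and its gradient $-q(v)$ is $2m_n$-Lipschitz and has norm at most $1$. If $|v_j|\le\frac1{8m_n}$ for all $j\ge k$, then $q_j(v)=0$ for all $j>k$.
\end{lemma}

\begin{proof}
The function $v\mapsto\varphi_n(-v)$ is the conjugate of a $\frac1{2m_n}$-strongly convex function whose domain lies in the unit ball. This gives the first assertions. If $q_j>0$ for some $j>k$, moving mass from $q_j$ to $q_k$ increases the objective in \eqref{phi} at a rate of at least $\frac1{m_n}-\frac1{4m_n}-\frac1{2m_n}>0$. This contradicts maximality.
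\end{proof}

\begin{lemma}\label{smooth}
The function $\Phi$ is finite and convex, and $\n\Phi$ is Lipschitz with constant $L_0=33(r-1)\kappa^{r-2}+16\kappa^{r-1}$.
\end{lemma}

\begin{proof}
By Lemma \ref{chain}, the gradient of $8\delta_i^2\varphi_i(v^i(\cdot))$ lies in $\HH_i$, has norm at most $8\delta_i\sqrt{m_i}$ and is $16m_i^2$-Lipschitz. Hence
$$\|\n\nu_n\|^2\le1+64\sum_{i\le n}m_i^{-1}m_i^{2-\gamma}\le33m_n^{2-\gamma}.$$
Together with \eqref{beta} and $\nu_n(0)\le1+\beta_1$, this shows that the series defining $\Phi$ converges, and that the series of gradients converges uniformly. Each term is convex, since $\chi_n$ is convex and non-decreasing.

Restrict all functions to a line with unit direction $d$, and let $d_i$ be the component of $d$ in $\HH_i$. The derivative of $\chi_n(\nu_n)$ is Lipschitz, and almost everywhere
$$(\chi_n(\nu_n))''=(\chi_n'(\nu_n))'\,\nu_n'+\chi_n'(\nu_n)\,\nu_n''.$$
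Unless $\beta_{n+1}<\nu_n<\beta_n$, the function $\chi_n'(\nu_n)$ is at an extreme value and the first term vanishes. At each point this double inequality holds for at most one $n$, because $\nu_n>\beta_{n+1}$ implies $\nu_j\ge\nu_n>\beta_j$ for all $j>n$. For that $n$, the first term is at most
$$(r-1)\beta_n^{r-2}\cdot33m_n^{2-\gamma}=33(r-1)\kappa^{r-2}.$$
By \eqref{beta}, the sum of the second terms is at most
$$16\sum_im_i^2\|d_i\|^2\sum_{n\ge i}\sup\chi_n'\le16\kappa^{r-1}.$$
So $\frac{L_0}2\|\cdot\|^2$ minus any partial sum is convex, and the same holds for $\Phi$.
\end{proof}

\begin{lemma}\label{growth}
The function \eqref{hard} belongs to $\FF_r$ and has minimum $0$. The constant $\mu$ and a bound on $\|x^*\|$ can be chosen to depend only on $r$. With $\nu_\infty=\lim\nu_n$, one has $S=\{x\in Q:\nu_\infty(x)\le0\}$, where
$$Q=\{x:\<e,x\>\ge1,\ v^n_j(x)\ge-1\mbox{ and }\ell_n(x)\le M_n\mbox{ for all }n,j\}.$$
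\end{lemma}

\begin{proof}
The set $Q$ is closed and convex, and it contains $e$. The projection onto $Q$ raises the coordinates that lie below their lower bounds. In each block with $\ell_n>M_n$, it also multiplies the positive coordinates of index $j>N_n$ by $M_n/\ell_n$. Hence $W=\dist(\cdot,Q)^2$, and $g$ is convex with $1$-Lipschitz gradient.

We have $g(x)=0$ if and only if $x\in Q$ and $\nu_n(x)\le\beta_{n+1}$ for all $n$. Since $\nu_n$ is non-decreasing in $n$ and $\beta_n\to0$, the last condition means $\nu_\infty(x)\le0$.

Let $x\in Q$ and $\nu=\nu_\infty(x)$. Then $\varphi_n(v^n(x))\le3$ for all $n$, so $\nu\le\beta_1$ and $\nu_j(x)\ge\nu-\beta_{j+1}$. Also $g(x+\nu_+e)=0$. This proves the description of $S$, and the choice $x=e$ gives $\|x^*\|\le1+\beta_1$.

If $\nu>0$, let $n$ be the least index with $\beta_n\le\nu/3$. Then $n\ge2$ and $\beta_n\ge\nu/12$. For $j\ge n$ we have $\nu_j(x)\ge\beta_j+\nu/3$, so
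$$\Phi(x)\ge\frac\nu3\sum_{j\ge n}\sup\chi_j'=\frac\nu3\beta_n^{r-1}\ge\Big(\frac\nu{12}\Big)^r.$$
Thus $\dist(\cdot,S)\le12\Phi^{1/r}$ on $Q$. For arbitrary $x$, \eqref{double} gives $\Phi(\pr_Qx)\le2\Phi(x)+L_0W(x)$. Therefore
$$\dist(x,S)\le W(x)^{1/2}+12\Phi(\pr_Qx)^{1/r}\le C_r\big(g(x)^{1/2}+g(x)^{1/r}\big),$$
which implies \eqref{G}.
\end{proof}

\begin{lemma}\label{location}
If $M_n=+\infty$, the minimum norm minimizer of \eqref{hard} satisfies $\ell_n(x^*)>\delta_n/4$.
\end{lemma}

\begin{proof}
Let $v=v^n(x^*)$ and $\Delta=8\delta_n^2\varphi_n(v)$. As $\nu_\infty(x^*)\le0$, we have $\<e,x^*\>\ge1+\Delta$. Replace the component of $x^*$ in $\HH_n$ by $2b_n\sum_ju^n_j$, and subtract $\Delta e$. Since $\varphi_n(2,\dots,2)=0$, the new point lies in $S$. Its squared norm is at most $\|x^*\|^2+4\delta_n^2-2\Delta$. By minimality $\Delta\le2\delta_n^2$, that is, $\varphi_n(v)\le\frac14$.

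Taking for $q$ the $j$-th unit vector in \eqref{phi}, we find $v_j\ge1-\frac14-\frac1{4m_n}\ge\frac12$ for all $j$. Hence $\ell_n(x^*)\ge\frac12b_n\sqrt{N_n}=\delta_n/\sqrt8>\delta_n/4$.
\end{proof}

\section{On the coefficients of a convergent method}

For $m\ge1$ and $a\ge0$, consider the following version of Nesterov's quadratic \cite{Nest}:
\begin{equation}\label{psi}
\psi_{m,a}(w)=\frac1{16}\Big((w^1-a)^2+\sum_{j=2}^m(w^j-w^{j-1})^2\Big),\qquad w\in\R^m.
\end{equation}
Its gradient is $\frac12$-Lipschitz, and its unique minimizer is $(a,\dots,a)$. By the Cauchy--Schwarz inequality, $\psi_{m,a}(w)\ge a^2/(16m)$ whenever $w^m=0$. If $w$ is supported in the first $j$ coordinates, then $\n\psi_{m,a}(w)$ is supported in the first $j+1$. In particular, the first $m$ iterates of \eqref{Lin}, started at the origin, have last coordinate zero.

\begin{lemma}\label{weights}
Let $x_0=0$ and $h_{k,i}\ge0$. If the sequence \eqref{Lin} is bounded for every $g\in\FF$, then there is $C_0$ such that $\sum_{i\le n}h_{k,i}\le C_0n^2$ for all $k$ and $n$.
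\end{lemma}

\begin{proof}
First, there is $R\ge1$ such that $\sup_k\|y_k\|\le R$ for all $g\in\FF$ with $\|x^*\|\le1$. Otherwise we could choose such functions $g_j$, with minimum $0$, whose iterates $y_k^j$ satisfy $\sup_k\|y_k^j\|\ge4^j$. On the Hilbert sum of copies of $\HH$, the function $\sum_j4^{-j}g_j(2^jx^j)$ is convex, has a $1$-Lipschitz gradient and attains its minimum. Its iterates $(2^{-j}y_k^j)_j$ are unbounded, a contradiction.

Now fix $n$ and put $\tau=1/(64n^2)$. On $\R^n\times\R$ define
$$\Psi(w,\xi)=\psi_{n,1/\sqrt n}(w)+\frac\tau{4R^2}(2R-\xi)_+^2,\qquad G=\chi(\Psi),\qquad\chi(z)=(\sqrt z-\sqrt\tau)_+^2.$$
The gradient of $\Psi$ is $\frac12$-Lipschitz, so $\|\n\Psi\|^2\le\Psi$. Also $0\le\chi'\le1$, and $0\le\chi''(z)\le\frac1{2z}$ for $z\neq\tau$. Hence $G$ is convex with $1$-Lipschitz gradient. It vanishes at the unit vector $(n^{-1/2},\dots,n^{-1/2},0)$, so its iterates $(w_i,\xi_i)$ have norm at most $R$.

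Since $\n_wG$ is a multiple of $\n\psi_{n,1/\sqrt n}$, the last coordinate of $w_i$ is zero for $i\le n$. At these iterates $\Psi\ge4\tau$, so $\chi'(\Psi)\ge\frac12$ and $-\partial_\xi G\ge\tau/(4R)$. Moreover, $-\partial_\xi G\ge0$ everywhere. It follows that
$$R\ge\xi_k\ge\frac\tau{4R}\sum_{i\le n}h_{k,i},$$
which is the claim with $C_0=256R^2$.
\end{proof}

\end{document}
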